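# Smoothness-Free Inference for Welfare Gains with a Continuous Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument, or a monotone instrument, bounds the welfare gain from a change of policy without any smoothness assumption. This paper asks how closely a confidence interval can approach those bounds if its coverage may not rely on smoothness either. The outcome is bounded. There are $d$ continuous covariates and one continuous instrument, with a known joint density that is bounded above and away from zero. Coverage is required in finite samples under every distribution that satisfies the instrument assumption. Length is judged when the regression curves in the bounds happen to be $s$-smooth, $s>2$, with a nondegenerate interior peak (approached monotonically, for a monotone instrument). The best excess length is $n^{-\rho+o(1)}$, where $\rho=2/5$ for $d\le 3(s-2)$ and $\rho=2(s-1)/(2s+d+1)$ for $3(s-2)\le d\le 6(s-2)$. For larger $d$ the exponent exceeds the second expression, and I find it exactly when $s\ge4$. Intervals that learn the binding instrument value and then evaluate it, as sample-split dual bounds do, attain the best exponent if and only if $d\le6(s-2)$.

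## 1 Introduction

A policymaker who cannot assume unconfoundedness can still bound the gain from replacing one treatment rule by another. Byambadalai (2022) derives such bounds under instrumental variable (IV) and monotone instrumental variable (MIV) assumptions, and gives confidence intervals when there is no instrument or a binary one. In that paper's application, the only bounds that exclude zero use a continuous monotone instrument, pre-program earnings. They are reported without confidence intervals.

With a continuous instrument, the bounds average the maximum, or the running maximum, of a regression function. One could assume that this function is smooth and use the assumption to control bias. The conclusion would then rest on a restriction that identification did not need. Alternatively, one can learn from part of the sample which instrument value binds at each covariate value, and evaluate that choice on the rest. This is valid whatever the regression function is, but every mistake made in learning lengthens the interval.

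I study the shortest interval that is valid without smoothness. The instrument is scalar, and its joint density with the $d$ covariates is known. Length is measured over $s$-smooth curves, $s>2$, with a nondegenerate interior peak in the sense of Definition 1. Under both the IV and the MIV assumption, the best expected excess over the identified set is $n^{-\rho+o(1)}$, where

$$
\rho=\begin{cases}
\dfrac25, & d\le 3(s-2),\\[2mm]
\dfrac{2(s-1)}{2s+d+1}, & 3(s-2)\le d\le 6(s-2),\\[3mm]
\dfrac{2(sd+5s+1)}{(2s+d+1)(d+11)}, & d\ge 6(s-2),\ s\ge4.
\end{cases}\tag{1}
$$

In the first range, the covariates do not affect the exponent. In the second, the error made in learning the binding instrument value cannot be removed. In all three, an interval that may assume smoothness is shorter by a power of $n$.

In the third range, **the data can certify a tighter bound than any learned choice of instrument values delivers, with no smoothness assumption**. This holds for every $s>2$ once $d>6(s-2)$. The interval that does so estimates how much the learned choice leaves unclaimed. It then subtracts an estimated penalty that keeps the correction valid for arbitrarily rough curves.

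### 1.1 Related Literature

The bounds go back to Manski (1990) and Manski and Pepper (2000). Chernozhukov, Lee and Rosen (2013) treat the supremum of an estimated function, without the outer average. Averaged bounds with finitely many instrument values or actions are studied by Semenova (2023), Levis et al. (2023) and Whitehouse et al. (2025). Semenova notes that the margin condition used there excludes a continuum. Under smoothness, Chen and Gao (2025) obtain the rate $n^{-s/(2s+1)}$ for integrals over hypersurfaces.

The closest work in aim is Ji, Lei and Spector (2023), whose dual bounds for randomized experiments stay valid when the first stage is wrong. My first-order interval adapts their idea. That one-sided inference can dispense with smoothness is due to Donoho (1988). The exponent $2/5$ is familiar from tests of sign restrictions (Dümbgen and Spokoiny, 2001; Chetverikov, 2018).

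Quadratic corrections come from Bickel and Ritov (1988) and Robins et al. (2008). Robins and van der Vaart (2006) and Liu, Mukherjee and Robins (2020) estimate a remainder instead of assuming it small. Kong, Valiant and Brunskill (2020) show in a linear model that an optimal value can be easier to estimate than the optimal rule. The lower bound uses the mixture method described in Ingster and Suslina (2003). The new ingredients are the inequality in Lemma 2, which holds for every measurable curve, and the perturbation described in Section 4.3.

Section 2 states the model, Section 3 the population bounds, and Section 4 the main results. Section 5 concludes. Proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|_{C^s}$ bounds all derivatives of order below $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. The $L^2$ norm and inner product refer to Lebesgue measure. The positive constants $C$ and $c'$ may change from line to line and never depend on $n$ or on the unknown distribution. Statements that involve $n$ hold for all $n$ above such a constant.

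## 2 Setup

The potential outcomes $Y_0,Y_1$ lie in $[0,1]$, the treatment is $D\in\{0,1\}$, and $Y=Y_D$. The covariates and the instrument form $W=(X,Z)\in[0,1]^d\times[0,1]$, with $d\ge1$. We observe $n$ independent copies of $(Y,D,W)$. For fixed policies $\delta,\delta^*:[0,1]^d\to\{0,1\}$, the welfare gain is
$$\beta=E[(Y_1-Y_0)(\delta(X)-\delta^*(X))].$$
Write $\theta_{10}=\delta(1-\delta^*)$ and $\theta_{01}=\delta^*(1-\delta)$.

**Assumption 1 (Design).** $W$ has a known density $f$ with $1/L\le f\le L$.

**Assumption 2 (Instrument).** For $a\in\{0,1\}$, some version of $E[Y_a\mid X=x,Z=z]$ is constant in $z$ (IV) or nondecreasing in $z$ (MIV).

Both assumptions are maintained throughout, with one of the two cases of Assumption 2 fixed. The density $f$ need not be continuous.

## 3 Identification

### 3.1 Lower and upper bound

Let $R_{a1}=1\{D=a\}Y$, $R_{a0}=1\{D=a\}(1-Y)$ and $\mu_{ak}(W)=E[R_{ak}\mid W]$. By choosing the unobserved outcomes, $E[Y_a\mid W]$ can be made any function between $\mu_{a1}$ and $1-\mu_{a0}$.

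Define the *envelope* $\bar\mu_{ak}(x,z)$ as the essential supremum of $\mu_{ak}(x,z')$. It is taken over all $z'$ under IV. Under MIV it is taken over $z'\le z$ for $k=1$ and over $z'\ge z$ for $k=0$. The smallest and largest conditional means allowed by Assumption 2 are $\bar\mu_{a1}$ and $1-\bar\mu_{a0}$, and they can be chosen separately for each $a$ and $x$. This gives the known sharp bounds

$$
\begin{aligned}
\beta_l&=E[\theta_{10}(\bar\mu_{11}+\bar\mu_{00}-1)+\theta_{01}(\bar\mu_{10}+\bar\mu_{01}-1)],\\
\beta_u&=-E[\theta_{01}(\bar\mu_{11}+\bar\mu_{00}-1)+\theta_{10}(\bar\mu_{10}+\bar\mu_{01}-1)].
\end{aligned}\tag{2}
$$

An interval for $\beta$ therefore needs lower confidence bounds for eight terms of the form
$$\Theta=E[\theta(X)\bar\mu(W)],\qquad \mu=E[R\mid W],\quad R\in[0,1],\quad\theta\in\{0,1\}.$$
For a generic term I reflect $z$ if necessary, so that the MIV envelope runs over $z'\le z$.

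**Definition 1 (Regular curves).** Fix $s>2$ and $c>0$. The class $\mathcal M$ consists of the functions $\mu:[0,1]^{d+1}\to[0,1]$ with $\|\mu\|_{C^s}\le L$ such that, for each $x$, there is $z^*(x)\in[c,1-c]$ with
$$\mu(x,z)\le\mu(x,z^*(x))-c(z-z^*(x))^2\quad\text{for all }z.$$
Under MIV, $\mu(x,\cdot)$ must also be nondecreasing on $[0,z^*(x)]$.

Regularity of the true curve is used only to measure length. In the rest of this section $\mu$ is any measurable function into $[0,1]$.

### 3.2 A first-order bound

Fix a *pilot* $\nu\in\mathcal M$, with peak $\zeta(x)$ and curvature $H(x)=-\partial_z^2\nu(x,\zeta(x))\ge2c$. Fix a window width $v\le c/4$. Let $I(x)=[0,1]$ under IV and $I(x)=[\zeta(x)+2v,1]$ under MIV. Put

$$
w(x)=\theta(x)\int_{I(x)}f(x,z)\,dz,\qquad \Theta_0=E[\theta(X)R\,1\{Z\notin I(X)\}],
$$
$$
\Theta_1=\Theta_0+\int w(x)\,\frac1v\int_{-v/2}^{v/2}\mu(x,\zeta(x)+y)\,dy\,dx .
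$$

**Lemma 1.** $\Theta\ge\Theta_1$ for every $\mu$ and every pilot.

### 3.3 A second-order bound

Define
$$
\kappa_0=\frac{\{d-6(s-2)\}_+}{d+11},\qquad
\kappa_1=\min\Big\{\kappa_0,\ \frac{s-2}2,\ \frac{(s-1)d}{3d+12}\Big\}.
$$
This subsection assumes $d>6(s-2)$ and uses the scales
$$
h=\Big(\frac{\log n}{n}\Big)^{1/(2s+d+1)},\quad u=h^{s-1},\quad \tau=h^{\kappa_1},\quad v=u\tau,\quad \ell=h\tau,\quad b=h\tau^{1/(s-1)}.\tag{3}
$$
Round $u,v,\ell,b$ down to powers of two, which affects only constants. A good pilot locates the peak to within order $u$, so $\Theta_1$ can lose order $u^2$. The aim is to lose only about $v^2$.

Let $e=\mu-\nu$. Fix a power of two $c_0\le c/(2L^2)$. Partition the covariate space into cubes $J$ of side $\ell$, with centers $x_J$. For $y\in v\mathbb Z\cap[-c_0,c_0]$, let
$$
E_J(y)=\frac1{\ell^dv}\int_J w(x)\int_{y-v/2}^{y+v/2}e(x,\zeta(x)+y')\,dy'\,dx,
$$
and interpolate linearly between these grid points. Set
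$$
S_J=\frac{E_J(u)-E_J(-u)}{2u},\qquad H_J=\ell^{-d}\int_J wH .
$$

Let $\Pi_b$ be the $L^2$ projection, in $x$, onto piecewise polynomials of degree below $s$ on cubes of side $b$. Let $K$ be a bounded function supported on $[-1,1]$ with $\int y^iK(y)\,dy=1\{i=1\}$ for integers $0\le i<s$. A smoothed slope, and the shift of the peak that it suggests, are
$$
p=\Pi_b\Big[\frac1b\int K(y)\,e(\cdot,\zeta(\cdot)+by)\,dy\Big],\qquad y_J=\frac{p(x_J)}{H(x_J)}.\tag{4}
$$
If $\mu$ were smooth, this shift would gain approximately
$$Q=\sum_J\ell^d\big(S_Jy_J-\tfrac12H_Jy_J^2\big).$$

To measure how far that approximation can fail, write $\nabla_J(y,r)=E_J(y+r)-2E_J(y)+E_J(y-r)$. Let $\mathcal N$ contain the pair $(0,u)$ and every pair $(y,r)$ in which $r\in[v,c_0/2]$ is a power of two and $y\in(-c_0,c_0)$ is an odd multiple of $r$. Define
$$
\Gamma_J=\frac{S_J^2}{u^2}+\frac1{\tau^4}\sum_{(y,r)\in\mathcal N}\frac{\nabla_J(y,r)^2}{(u^2+y^2)^2},
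$$
$$
\Gamma=\sum_J\ell^d\Gamma_J,\qquad M=u^{-4}\int p^4,\qquad \Lambda=1+M+\Gamma .
$$

**Lemma 2.** Let $d>6(s-2)$. For every $\mu$ and every pilot,
$$\Theta\ \ge\ \Theta_1+Q-Cv^2\sqrt{\log n}\;\Lambda .$$

The right side is a polynomial of degree four in $\mu$, so it can be estimated without bias.

## 4 Estimation and Inference

### 4.1 Honest intervals and their length

Fix $\alpha\in(0,1)$. An interval $[T_l,T_u]$ is *honest* if it contains $\beta$ with probability at least $1-\alpha$ under every distribution satisfying Assumptions 1 and 2. Let $\mathcal P$ be the set of such distributions whose four curves $\mu_{ak}$, reflected as above, lie in $\mathcal M$. The *excess length* of the interval is
$$
\sup_{P\in\mathcal P}E_P\big[(\beta_l-T_l)_++(T_u-\beta_u)_+\big].
$$
The lower bounds need one more condition.

**Assumption 3 (Nontrivial problem).** Either $\theta_{10}$ or $\theta_{01}$ equals one on some cube. The constant $L$ is large enough, and $c$ small enough, in terms of $s$ and $d$.

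Write
$$\rho(\kappa)=\min\Big\{\frac25,\ \frac{2(s-1+\kappa)}{2s+d+1}\Big\}.$$

**Theorem 1 (Best honest length).** Let $s>2$. The following hold under IV and under MIV.

(i) Some honest interval has excess length at most $C(\log n)^2n^{-\rho(\kappa_1)}$.

(ii) Under Assumption 3, for each $\varepsilon>0$ and all large $n$, every honest interval has excess length at least $n^{-\rho(\kappa_0)-\varepsilon}$.

If $s\ge4$ or $d\le6(s-2)$, then $\kappa_1=\kappa_0$ and the common exponent is (1).

A *rule* replaces $Z$ by a value $Z'$ drawn given $W$, such that $(X,Z')$ has a density and, under MIV, $Z'\le Z$. Its value $E[\theta(X)\mu(X,Z')]$ is at most $\Theta$. The quantity $\Theta_1$ is one such value. Call an interval *rule-based* if, with probability at least $1-\alpha$ under every distribution satisfying Assumptions 1 and 2, it contains the bounds obtained from (2) by replacing each term with the value of a data-dependent rule. The rules may be learned by any method. Every rule-based interval is honest.

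**Theorem 2 (Learning and evaluating).** Let $s>2$ and let Assumption 3 hold. The smallest excess length of a rule-based interval lies between $c'n^{-\rho(0)}$ and $C(\log n/n)^{\rho(0)}$. Hence rule-based intervals attain the best honest exponent if and only if $d\le6(s-2)$.

**Theorem 3 (The cost of not assuming smoothness).** Let $s\ge4$, or let $s>2$ and $d\le6(s-2)$. If coverage is required only over $\mathcal P$, some interval has excess length at most $Cn^{-\rho'}$ with $\rho'>\rho(\kappa_0)$.

### 4.2 Construction of the interval

Split the sample into five folds of size $\lfloor n/5\rfloor$. Let $h$ and $u$ be as in (3).

**Lemma 3 (Pilot).** The first fold yields a pilot $\nu$ that always lies in $\mathcal M$. If $\mu\in\mathcal M$, then $\|\mu-\nu\|_\infty\le Ch^s$ with probability at least $1-1/n$.

Condition on the pilot. Estimate $\Theta_1$ by the mean, over another fold, of
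$$
R\Big[\theta(X)1\{Z\notin I(X)\}+\frac{w(X)1\{|Z-\zeta(X)|\le v/2\}}{v f(W)}\Big].
$$
This estimator $\hat\Theta_1$ is unbiased and has variance at most $C/(nv)$. For $d\le6(s-2)$, take
$$v=n^{-1/5},\qquad T=\hat\Theta_1-C_1v^2.\tag{5}$$

For $d>6(s-2)$, use the scales (3). A linear functional $\int ke$ is estimated without bias by the mean of $k(W)\{R-\nu(W)\}/f(W)$ over one fold. The quantities $Q$, $M$ and $\Gamma$ are sums or integrals of products of at most four such functionals. Estimate the $i$th factor of each product on the $i$th remaining fold. This gives unbiased estimators $\hat Q$ and $\hat\Lambda$. Take
$$T=\hat\Theta_1+\hat Q-C_1v^2\sqrt{\log n}\,\max(\hat\Lambda,1).\tag{6}$$

In both cases $C_1$ is a large constant depending on $(s,d,L,c,\alpha)$, and $T$ is truncated to $[0,1]$. For the finitely many $n$ at which the scales are not yet small, set $T=0$. The interval is obtained by substituting $T$ for each of the eight terms in (2).

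**Lemma 4 (Variance, for every curve).** Let $d>6(s-2)$. For every $\mu$ and every pilot,
$$\operatorname{Var}(\hat\Theta_1+\hat Q)\le Cv^4\Lambda,\qquad \operatorname{Var}(\hat\Lambda)\le C\Lambda^{3/2}.$$

**Lemma 5 (Tightness, for regular curves).** Let $\mu,\nu\in\mathcal M$ and $\|\mu-\nu\|_\infty\le Ch^s$. Then $\Theta-\Theta_1\le C(u^2+v^2)$ for every $v\le c/4$. If $d>6(s-2)$ and the scales are (3), then also
$$\Theta-\Theta_1-Q\le Cv^2,\qquad \Lambda\le C\log n.$$

**Remark 1.** Coverage does not depend on the value of $s$ used. One may intersect the intervals for finitely many values of $s$, dividing $\alpha$ among them, and obtain the bound of Theorem 1(i) for all of them at once.

### 4.3 What limits the length

The data locate the peak only to within about $u$. Cut a notch of width $v=u\tau$ and depth $v^2$ into the top of the curve. This lowers the bound by order $v^2$, and an honest interval must allow for it unless the data rule it out.

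Next to the peak the curve is lower, so it can be raised there without affecting the maximum. The notch can thus be given many vanishing moments. It then nearly disappears when averaged over the unknown location, and only its squared size remains detectable.

That signal has strength $nv^5$. Because both the position and the direction of the ridge of peaks are unknown, it is spread over $h^{-d}\tau^{-(d+1)}$ dimensions. Detection requires
$$nv^5\gtrsim h^{-d/2}\tau^{-(d+1)/2}.$$
The same inequality makes $\Gamma$ estimable, and solving it for $\tau$ gives $\kappa_0$.

## 5 Conclusion

With a known design, a continuous instrument supports finite-sample inference on welfare gains under the identifying assumption alone. Over regular curves, learning the binding instrument value and evaluating it gives the best exponent up to $6(s-2)$ covariates, and can be improved beyond that.

The results concern rates, and the procedure is not tuned for computation. They do not cover an unknown design density, which the application in Byambadalai (2022) would require, or vector instruments. Boundary and degenerate peaks do not harm coverage, but I give no length guarantee for them. For $2<s<4$ and $d$ so large that $\kappa_1<\kappa_0$, the exact exponent remains open.

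## Appendix A. Standard Facts

**(F1)** If $\|g\|_{C^s}\le C$ and $\|g\|_\infty\le Ch^s$ on the unit cube, the derivatives of $g$ of order $i<s$ are $O(h^{s-i})$.

**(F2)** The kernel of $\Pi_b$ is $O(b^{-d})$ and vanishes unless its two arguments share a cube. For $0<r\le s$, $\|\Pi_bg-g\|_\infty\le Cb^r\|g\|_{C^r}$. Any $g$ in the range of $\Pi_b$ satisfies $\sup g^4\le Cb^{-d}\int g^4$ on each cube.

**(F3)** Let $\omega$ be uniform on $\{-1,1\}^N$, and let the data have law $P_\omega$, with $\mathrm{KL}(P_\omega\|P_0)\le k$ for all $\omega$. Any estimator of $\omega$ makes at most $N/4$ errors with probability at most $8(k+\log2)/N$. This is Fano's inequality for Hamming balls (Duchi and Wainwright, 2013), combined with Hoeffding's bound $2^Ne^{-N/8}$ on their size.

## Appendix B. Proofs and Useful Lemmas

For $d>6(s-2)$, put $\sigma_p^2=1/(nb^{d+3})$. The three constraints on $\kappa_1$ give

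$$h^{s-2}\le\tau^2,\quad\text{hence}\quad u\le\tau^2,\quad u\le b,\quad u^{s\wedge3}\le u^2h^{s-2}\le Cv^2;\tag{7}$$
$$\sigma_p^2\le Cu^2h^{-d/3},\qquad \sigma_p^2b^{d/4}\le Cu^2;\tag{8}$$
$$nv^5\ge c'h^{-d/2}\tau^{-(d+1)/2}.\tag{9}$$

For (8), let $\lambda=\tau^{1/(s-1)}$. Then $\sigma_p^2\le Cu^2\lambda^{-(d+3)}$ and $\lambda^{3d+12}\ge h^d$. For (9), use $nv^5\ge c'h^{3s-6-d}\tau^5$ and $\tau^{d+11}\ge h^{d-6(s-2)}$.

### Proof of Lemma 1

Outside $I(x)$, use $\bar\mu\ge\mu$ almost everywhere. On $I(x)$, the envelope is at least the average of $\mu$ over the window around $\zeta(x)$. ∎

### Proof of Lemma 2

*Step 1: shifted windows.* For grid points $y$, let $g(x,y)$ be the average of $\mu(x,\cdot)$ over the window of width $v$ centered at $\zeta+y$. Interpolate linearly in $y$. Then $g(x,y)\le\bar\mu(x,\zeta+2v+y)$.

For $|y|\le c_0$, put $\eta=2L^2|y|/c\le1$. I claim that
$$
\theta(x)\int_{I(x)}\bar\mu f\,dz\ \ge\ w(x)\{(1-\eta)g(x,y)+\eta\, g(x,0)\}.
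$$
Under IV, or if $y\le0$, the envelope is at least both values of $g$ throughout $I(x)$. Under MIV with $y>0$, the initial piece of $I(x)$ of length $y$ carries at most a fraction $\eta$ of its mass. Since $\bar\mu$ is nondecreasing, its weighted mean over $I(x)$ is at least $(1-\eta)\bar\mu(x,\zeta+2v+y)+\eta\bar\mu(x,\zeta+2v)$. This proves the claim.

It follows that $\Theta\ge\Theta_1+\sum_J\ell^dG_J$, where
$$
G_J=\sup_{|y|\le c_0}(1-\eta)\,\ell^{-d}\int_Jw(x)\{g(x,y)-g(x,0)\}\,dx\ \ge0 .
$$
Write $\mu=\nu+e$ and expand $\nu$ at its peak. Centered averaging and interpolation change a quadratic by $O(v^2)$. The average over $J$ in the last display is therefore
$$E_J(y)-E_J(0)-\tfrac12H_Jy^2+O(v^2+|y|^{s\wedge3}).\tag{10}$$

*Step 2: linearizing $E_J$.* Take $y\ge0$; the other sign is symmetric. Let $\bar r$ be the smallest power of two that is at least $\max(u,y)$. Repeated midpoint interpolation on $[0,\bar r]$, that is, the Faber–Schauder expansion, gives
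$$
E_J(y)=E_J(0)+y\,\frac{E_J(\bar r)-E_J(0)}{\bar r}-\frac12\sum_{v\le r<\bar r}a_r\nabla_J(y_r,r).
$$
Here $r$ runs over powers of two, $a_r\in[0,1]$, and $y_r\in(0,\bar r)$ is an odd multiple of $r$. Telescoping gives
$$
\frac{E_J(\bar r)-E_J(0)}{\bar r}=S_J+\frac{\nabla_J(0,u)}{2u}+\sum_{u\le r<\bar r}\frac{\nabla_J(r,r)}{2r}.
$$
After substitution there are $O(\log n)$ second differences. The coefficient of each $\nabla_J(y',r)$ is at most $C\bar r^2/(u^2+y'^2)$ in absolute value. By Cauchy–Schwarz,
$$|E_J(y)-E_J(0)-S_Jy|\le C(u^2+y^2)\tau^2\sqrt{\Gamma_J\log n}.\tag{11}$$

*Step 3: collecting terms.* By (7), $|S_J|\le\tau^2\sqrt{\Gamma_J}$ and $|y|^{s\wedge3}\le Cv^2(1+y^4/u^4)$. Also,
$$(u^2+y^2)\tau^2\sqrt{\Gamma_J}\le Cv^2(1+y^4/u^4+\Gamma_J).$$
The factor $1-\eta$ lowers $S_Jy-H_Jy^2/2$ by at most $C|S_J|y^2$. So (10) and (11) yield, for $|y|\le c_0$,
$$G_J\ge S_Jy-\tfrac12H_Jy^2-Cv^2\sqrt{\log n}\,(1+y^4/u^4+\Gamma_J).$$
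The same inequality holds for $|y|>c_0$, because then $S_Jy\le|S_J|y^2/c_0$, while $G_J\ge0$ and $H_J\ge0$.

Take $y=y_J$ and sum over $J$. By (F2) and $H\ge2c$, we have $\sum_J\ell^dy_J^4\le Cu^4M$. ∎

### Proof of Lemma 3

This is the usual uniform rate (Stone, 1982). Estimate the projection of $\mu$ onto piecewise polynomials of degree below $s$, on $(d+1)$-dimensional cubes of side comparable to $h$, by sample means weighted with $R/f(W)$. For $\mu\in\mathcal M$ the bias is $O(h^s)$. Bernstein's inequality and a union bound over the $O(h^{-d-1})$ coefficients bound the stochastic error by $C\{\log n/(nh^{d+1})\}^{1/2}=Ch^s$, with probability at least $1-1/n$.

Let $\nu$ be the closest element, in supremum norm, of a finite $h^s$-net contained in $\mathcal M$. The triangle inequality finishes the proof. ∎

**Lemma 6 (Products).** For $i=1,\dots,m$, with $m\le4$, let $F_i(x)=\int k_i(x;x',z')e(x',z')\,dx'dz'$. Suppose $k_i$ vanishes unless $x$ and $x'$ share a cube of a partition of side $r_i$. Put $\sigma_i^2=\sup_x\|k_i(x;\cdot)\|_2^2/n$, and let $\hat F_i$ be the estimators from distinct folds. For any function $a$ with $\|a\|_\infty\le C$,
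$$
\operatorname{Var}\int a\prod_i\hat F_i\ \le\ C\sum_{\emptyset\ne A\subset\{1,\dots,m\}}\Big(\min_{i\in A}r_i^d\Big)\Big(\prod_{i\in A}\sigma_i^2\Big)\Big\|\prod_{i\notin A}F_i\Big\|_2^2 .
$$

*Proof.* We have $\operatorname{Var}\hat F_i(x)\le C\sigma_i^2$. For fixed $G$, Cauchy–Schwarz within a cube gives
$$\operatorname{Var}\int G\hat F_i\le \frac Cn\Big\|\int G(x)k_i(x;\cdot)\,dx\Big\|_2^2\le Cr_i^d\sigma_i^2\|G\|_2^2.$$
Expand the product according to the set $A$ of factors replaced by $\hat F_i-F_i$. The resulting terms are orthogonal. In each, apply the second bound to the factor in $A$ with the smallest $r_i$, conditionally on the other folds. Then apply the first bound to the remaining factors in $A$. ∎

### Proof of Lemma 4

*The terms $\hat\Theta_1$ and $\hat Q$.* By (9), $\operatorname{Var}\hat\Theta_1\le C/(nv)\le Cv^4$.

View $S_J$ and $y_J$ as step functions of $x$. Both have squared $L^2$ norm at most $Cu^2\Lambda$. In Lemma 6, the first has $r^d\sigma^2\le C/(nvu^2)$. The second has $\sigma^2\le C\sigma_p^2$ and $r^d\sigma^2\le C/(nb^3)\le C/(nvu^2)$. By (8) and (9),
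$$
\operatorname{Var}\hat Q\le C\,\frac{u^2\Lambda+\sigma_p^2}{nvu^2}\le C\,\frac{h^{-d/3}\Lambda}{nv}\le Cv^4\Lambda .
$$

*The term $\hat M$.* Lemma 6 gives
$$\operatorname{Var}(u^4\hat M)\le C\sum_{i=1}^4b^d\sigma_p^{2i}\int p^{8-2i}.$$
By (F2), $\int p^6\le Cb^{-d/2}(u^4M)^{3/2}$. For $i\ge2$, $\int p^{8-2i}\le(u^4M)^{(4-i)/2}$. The second part of (8) now gives $\operatorname{Var}\hat M\le C(1+M)^{3/2}$.

*The term $\hat\Gamma$.* Stack the grid values $E_J(y)$ in a vector $\mathbf e$, so that $\Gamma=\mathbf e'\mathbf B\mathbf e$ with $\mathbf B$ positive semidefinite. The entries of $\mathbf e$ are integrals over disjoint sets. The covariance matrix of their estimators from one fold is therefore at most $\sigma^2$ times the identity, where $\sigma^2=C/(n\ell^dv)$. With $\|\cdot\|_F$ the Frobenius norm,
$$
\operatorname{Var}\hat\Gamma\le2\sigma^2\|\mathbf{Be}\|^2+\sigma^4\|\mathbf B\|_F^2\le2\sigma^2\|\mathbf B\|_F\,\Gamma+\sigma^4\|\mathbf B\|_F^2 .
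$$

For fixed $J$ and $r$, each grid point enters at most two of the second differences centered at odd multiples of $r$. Their contribution to $\Gamma_J$ thus has squared Frobenius norm at most
$$C\tau^{-8}\sum_y(u^2+y^2)^{-4}\le Cv^{-8}u/r.$$
The terms in $S_J$ and $\nabla_J(0,u)$ have Frobenius norm at most $Cv^{-4}$. Summing over $r\ge v$ bounds the norm of one block by $Cv^{-4}\tau^{-1/2}$.

There are $\ell^{-d}$ blocks, each with weight $\ell^d$. Hence
$$\sigma^2\|\mathbf B\|_F\le \frac{C\ell^{-d/2}\tau^{-1/2}}{nv^5}\le C$$
by (9), and $\operatorname{Var}\hat\Gamma\le C(1+\Gamma)$. ∎

### Proof of Lemma 5

By (F1), the first derivatives of $e$ are $O(u)$ and its second derivatives are $O(h^{s-2})$. Since
$$c(z^*-\zeta)^2\le\nu(x,\zeta)-\nu(x,z^*)\le e(x,z^*)-e(x,\zeta),$$
we have $|z^*-\zeta|\le Cu$. Put $q(x)=\partial_ze(x,\zeta(x))$. For $|y|\le Cu$,
$$\mu(x,\zeta+y)=\mu(x,\zeta)+qy-\tfrac12Hy^2+O(u^2h^{s-2}).$$
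Thus $\max_z\mu(x,z)=\mu(x,\zeta)+q^2/(2H)+O(u^2h^{s-2})$.

Under MIV, the envelope equals $\mu$ to the left of $z^*$ and $\max_z\mu$ to its right. Moving the dividing point to $\zeta+2v$ changes the integral by $O((u+v)^3)$. In both cases,
$$\Theta=\Theta_0+\int w\Big\{\mu(x,\zeta)+\frac{q^2}{2H}\Big\}dx+O(u^2h^{s-2}+v^3).\tag{12}$$
Also $\Theta_1=\Theta_0+\int w\,\mu(x,\zeta)\,dx+O(v^2)$. This proves the first claim.

By the implicit function theorem, $\zeta$ has bounded $C^{s-1}$ norm, and hence so does $q$. The moment conditions on $K$ and (F2) give
$$\|p-q\|_\infty\le Cb^{s-1}.\tag{13}$$
The gradient of $q$ is $O(h^{s-2})$, and $H$ is Hölder continuous of order $(s-2)\wedge1$. For $x\in J$, (7) then gives
$$|y_J-q(x)/H(x)|\le C\{b^{s-1}+h^{s-2}\ell+u\ell^{(s-2)\wedge1}\}\le Cv .$$
Moreover $S_J=\ell^{-d}\int_Jwq+O(uh^{s-2})$. Completing the square,
$$Q=\sum_J\int_Jw\Big\{\frac{q^2}{2H}-\frac H2\Big(y_J-\frac qH\Big)^2\Big\}+O(u^2h^{s-2})=\int\frac{wq^2}{2H}+O(v^2).$$
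With (12), this gives $\Theta-\Theta_1-Q\le Cv^2$.

Finally, $|p|$ and $|S_J|$ are $O(u)$, and $|\nabla_J(y,r)|\le Ch^{s-2}r^2\le C\tau^2r^2$. The pair $(0,u)$ contributes $O(1)$ to $\Gamma_J$. Each of the $O(\log n)$ values of $r$ contributes at most $C\sum_yr^4/y^4\le C$. So $\Lambda\le C\log n$. ∎

### Proof of Theorem 1(i)

Condition on the pilot. For (5), Lemma 1 and Chebyshev's inequality give $P(T>\Theta)\le\alpha/8$ when $C_1$ is large.

For (6), Lemma 4 and Chebyshev's inequality show that, with probability at least $1-\alpha/8$,
$$\hat\Theta_1+\hat Q\le\Theta_1+Q+Cv^2\Lambda^{1/2},\qquad \Lambda\le\hat\Lambda+C\Lambda^{3/4}.$$
The second inequality implies $\Lambda\le C\max(\hat\Lambda,1)$. Lemma 2 then gives $T\le\Theta$ when $C_1$ is large. Neither argument restricts $\mu$, so a union bound over the eight terms proves honesty.

Now let $\mu\in\mathcal M$. Failure of the event in Lemma 3 contributes at most $1/n$ to $E(\Theta-T)_+$. On that event, Lemma 5 and the variance bounds show that the conditional expectation is at most $C(u^2+n^{-2/5})$ for (5), and at most $Cv^2(\log n)^{3/2}$ for (6). This proves (i).

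For the last sentence of the theorem, $d\le 6(s-2)$ gives $\kappa_0=0$. If $s\ge4$, the other two entries in the definition of $\kappa_1$ are at least $d/(d+4)>\kappa_0$. ∎

### Proof of Theorem 1(ii)

Relabeling the treatments if necessary, suppose $\theta_{10}=1$ on a cube $\mathcal C$. Constants may depend on $\mathcal C$ and $\varepsilon$.

*Step 1: a base distribution.* Let $Y$ be binary, with
$$P(D=a,Y=k\mid W)=\mu_{ak}=\tfrac14+\tfrac18\cos\{5\pi(Z-z_{ak})/3\},$$
where $(z_{01},z_{11},z_{00},z_{10})=(0.05,0.35,0.65,0.95)$. These four functions sum to one. Write $z_0=0.35$ and $H_0=-\mu_{11}''(z_0)$.

A *perturbation* is a uniformly small function, supported where $x\in\mathcal C$ and $z$ is near $z_0$, that is added to $\mu_{11}$ and subtracted from $\mu_{10}$. It has three properties.

- All four curves stay below $1/2$. So Assumption 2 can be satisfied, and some distribution of potential outcomes has $\beta=\beta_l$.
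- The only envelope that changes is $\bar\mu_{11}$, because $\mu_{10}$ peaks at $0.95$.
- If the perturbation has $C^s$ norm at most one and its first two derivatives are small, the curves remain regular under Assumption 3. Indeed, each base curve has a unique nondegenerate peak and a nonzero derivative on the side where monotonicity is required.

*Step 2: notches.* Given $m\ge1$, let $\phi$ equal a negative constant on $[-1,1]$, a polynomial on $(1,2]$, and zero elsewhere. Choose the polynomial so that $\int y^i\phi(y)\,dy=0$ for $0\le i<m$. Rescale so that $|\phi|\le c/8$.

Suppose a regular curve peaks within $v/2$ of $z_1$, and add $v^2\phi((z-z_1)/v)$ to it. Within $v$ of $z_1$, the curve falls by a fixed multiple of $v^2$. Elsewhere it stays at least $cv^2/4-cv^2/8$ below its old maximum. So its supremum falls by at least $c'v^2$.

The MIV envelope is unchanged to the left of $z_1-v$, rises by at most $Cv^2$ on an interval of length $3v$, and falls by at least $c'v^2$ thereafter. In both cases, for small $v$, $\int\bar\mu f\,dz$ falls by at least $c'v^2$.

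*Step 3: the exponent $2/5$.* Add a notch at $z_0$ for all $x\in\mathcal C$, with $m=1$ and $v=\vartheta n^{-1/5}$. The Kullback–Leibler divergence of the sample from the base is at most $Cnv^5=C\vartheta^5$. For a small constant $\vartheta$, the total variation distance is at most $(1-\alpha)/2$.

An honest interval covers the notched value of $\beta_l$ with probability at least $1-\alpha$. It therefore does so with probability at least $(1-\alpha)/2$ under the base. Its excess length is at least $c'n^{-2/5}$.

It remains to treat the case $2(s-1+\kappa_0)/(2s+d+1)\le2/5$. We may take $\varepsilon$ small.

*Step 4: a notch on a random ridge.* For the rest of this proof, set
$$h=n^{-1/(2s+d+1)},\quad u=\vartheta h^{s-1},\quad \tau=h^{\kappa_0+\varepsilon},\quad v=u\tau,$$
with $\vartheta$ a small constant, and fix $m>d/\varepsilon$.

Place $N\asymp h^{-d}$ disjoint cubic cells of side $h$ in $\mathcal C$. In a cell, let $\tilde x\in[-\frac12,\frac12]^d$ be the rescaled coordinate, and call $\{\|\tilde x\|_\infty\le\frac14\}$ the core. Let $\psi(\tilde x)$ be smooth, equal to one on the core, and zero near the boundary. Let $\chi$ be smooth, supported on $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. For $\omega=(\omega_0,\omega_1)$ in the unit ball of $\mathbb R\times\mathbb R^d$, define
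$$
\begin{aligned}
t_\omega(x)&=u\psi(\tilde x)(\omega_0+\omega_1'\tilde x),\\
A_\omega(x,z)&=H_0t_\omega(x)(z-z_0)\chi\{(z-z_0)/h\},\\
B_\omega(x,z)&=v^2\,1\{x\in\text{core}\}\,\phi\{(z-z_0-t_\omega(x))/v\}.
\end{aligned}
$$

Independently across cells, leave the cell unchanged with probability $1/2$. Otherwise draw $\omega$ from a fixed $C^\infty$ density $\pi$ supported in the unit ball. The *smooth prior* then perturbs the cell by $A_\omega$, and the *notched prior* by $A_\omega+B_\omega$.

Under the smooth prior, the total perturbation has $C^s$ norm $O(\vartheta)$, and its first two derivatives tend to zero. So this prior is supported on $\mathcal P$. The peak is at $z_0+t_\omega(x)+O(u^3)$, and $u^3=o(v)$. By Step 2, the prior mean of $\beta_l$ is smaller under the notched prior by at least $c'v^2$.

Under either prior, the cells change $\beta_l$ by independent amounts of size $O(h^{s+d})$. The prior standard deviation is therefore at most
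$$Ch^{s+d/2}=C(nh)^{-1/2}\le Cn^{-5/12}=o(v^2).\tag{14}$$

*Step 5: the covariance of the notch.* Let $\Sigma(x,z;x',z')=E_\pi[B_\omega(x,z)B_\omega(x',z')]$. I show that
$$\|\Sigma\|_2^2\le Cv^{10}h^{2d}\tau^{d+1}.\tag{15}$$
Take $x\ne x'$ in the core. Put $r=\|\tilde x'-\tilde x\|$, $y=(z-z_0)/u$ and $y'=(z'-z_0)/u$. The pair
$$\xi=\omega_0+\omega_1'\tilde x,\qquad \xi'=\omega_1'(\tilde x'-\tilde x)/r$$
has a smooth density $\tilde\pi$, whose support and derivatives are bounded uniformly in $x,x'$. Moreover,
$$\Sigma=v^4\iint\phi\Big(\frac{y-\xi}\tau\Big)\phi\Big(\frac{y'-\xi-r\xi'}\tau\Big)\tilde\pi(\xi,\xi')\,d\xi'\,d\xi .$$
Taylor expansion of $\tilde\pi$ in $\xi'$ and the vanishing moments bound the inner integral by $C\min\{1,(\tau/r)^{m+1}\}$. The outer integral contributes a factor $C\tau$.

Also, $\Sigma=0$ unless $|y|\le C$ and $|y-y'|\le C(r+\tau)$. Hence
$$\|\Sigma\|_2^2\le Cv^8\tau^2(h^du)^2\int_0^\infty(r+\tau)\min\{1,(\tau/r)^{2m+2}\}\,r^{d-1}dr .$$
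The integral is $O(\tau^{d+1})$, which proves (15).

*Step 6: the two mixtures are close.* Condition on $W_1,\dots,W_n$. Both mixtures then factor over cells. Relative to the base, a perturbation $g$ has likelihood ratio $\prod_i\{1+g(W_i)\epsilon_i\}$, where
$$\epsilon_i=\frac{1\{D_i=1,Y_i=1\}}{\mu_{11}(W_i)}-\frac{1\{D_i=1,Y_i=0\}}{\mu_{10}(W_i)}.$$
Under the base, the $\epsilon_i$ are independent and centered, with variance at most 16.

In one cell, the likelihood ratio of the smooth mixture is at least $1/2$, because the cell is unchanged with that probability. So the $\chi^2$ divergence of the notched mixture from the smooth one is at most twice the second moment, under the base, of the difference of their likelihood ratios. Expand the products, use orthogonality of distinct products of the $\epsilon_i$, and average over the $W_i$. This gives
$$
E\chi^2\le\sum_{j\ge1}\frac{(16Ln)^j}{j!}\|\Delta_j\|_2^2,\qquad \Delta_j=E_\pi\big[(A_\omega+B_\omega)^{\otimes j}-A_\omega^{\otimes j}\big].
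$$

The function $A_\omega$ is $O(h^s)$ and is supported on a fixed set of volume $O(h^{d+1})$. Thus $\|A_\omega\|_2^2\le C/n$. Also $\|B_\omega\|_2^2\le Cv^5h^d\le C/n$, since $s>2$. Expand $\Delta_j$ into its $2^j-1$ tensor products.

- A term with $i\ge2$ factors $B$ has squared norm $E[\langle B_\omega,B_{\tilde\omega}\rangle^i\langle A_\omega,A_{\tilde\omega}\rangle^{j-i}]$, where $\tilde\omega$ is an independent copy of $\omega$. Since $E\langle B_\omega,B_{\tilde\omega}\rangle^2=\|\Sigma\|_2^2$, this is at most $(C/n)^{j-2}\|\Sigma\|_2^2$.
- In a term with one factor $B$, integrate first over $\omega_0$. Each factor $A$ is linear in $\omega_0$. So the $m$th derivative of $\pi$ times their product is at most $C^jh^{s(j-1)}$. By the vanishing moments, the term is pointwise at most $C^jv^2\tau^{m+1}h^{s(j-1)}$. Its support has volume at most $C^juh^dh^{(d+1)(j-1)}$, so its squared norm is at most $(C/n)^j\tau^{2m}$.

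Therefore $E\chi^2\le C(\tau^{2m}+n^2\|\Sigma\|_2^2)$. Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over cells. By (15), the divergence between the two full mixtures is at most
$$C\big(h^{-d}\tau^{2m}+h^{6(s-2)-d}\tau^{d+11}\big)\longrightarrow0 .$$

*Step 7: conclusion.* Under the notched mixture, honesty gives $T_l\le\beta_l$ with probability at least $1-\alpha$. By (14), $\beta_l$ is within $o_p(v^2)$ of its prior mean under each prior. Steps 4 and 6 then imply that, under the smooth mixture, $\beta_l-T_l\ge c'v^2$ with probability at least $1-\alpha-o(1)$.

The excess length is thus at least $c'v^2$, which exceeds $n^{-\rho(\kappa_0)-\varepsilon}$ for large $n$. ∎

### Proof of Theorem 2

The interval based on (5) is rule-based for every $d$. The proof of Theorem 1(i) bounds its excess length by $C(u^2+n^{-2/5})$. The lower bound $c'n^{-2/5}$ is Step 3 above.

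For the other lower bound, use the cells and scales of Step 4. Perturb every cell by $A_\omega$ with $\omega=(\pm1,0)$, using independent uniform signs. The two possible peaks are at least $u$ apart on the core, so every $z'$ is at least $u/2$ from one of them. For $z\ge1/2$, the envelope equals the maximum. Hence, for any rule, its shortfalls $\bar\mu_{11}(W)-\mu_{11}(X,Z')$ under the two signs, integrated over one cell, sum to at least $c'u^2h^d$.

Estimate each sign by the one with the smaller shortfall. Each sample law is within divergence $C\vartheta^2N$ of the base. By (F3), for small $\vartheta$, more than $N/4$ signs are wrong with probability at least $(1+\alpha)/2$. On that event the rule falls short by at least $c'u^2$. A rule-based interval therefore has $\beta_l-T_l\ge c'u^2$ with probability at least $(1-\alpha)/2$.

The last claim follows from Theorem 1. If $d\le6(s-2)$, then $\kappa_0=0$. Otherwise $\rho(0)<2/5$ and $\kappa_1>0$, so $\rho(\kappa_1)>\rho(0)$. ∎

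### Proof of Theorem 3

Use $h$ and $u$ from (3), and work on the event of Lemma 3. Expansion (12) also holds with $v=0$. Estimate $\Theta_0$ by a sample mean. Estimate $\int w\,\mu(x,\zeta)\,dx$ with a kernel in $z$ that reproduces polynomials of degree below $s$. With bandwidth $n^{-1/(2s+1)}$, its bias and standard deviation are $O(n^{-s/(2s+1)})$.

For the quadratic term, set
$$\kappa_2=\min\Big\{\frac{s-2}2,\ \frac{(s-1)d}{4s+d+5}\Big\},\qquad \tau=h^{\kappa_2},\qquad\lambda=\tau^{1/(s-1)}.$$
Let $p_1$ and $p_2$ be the slopes (4) at scales $h\lambda$ and $h\lambda^2$. By (13),
$$2p_1p_2-p_1^2=q^2-(q-p_1)^2+2p_1(p_2-q)=q^2+O(u^2\tau^2).$$
By Lemma 6, the unbiased estimator of $\int w(2p_1p_2-p_1^2)/(2H)$ has variance at most $Cu^4h^d\lambda^{-(d+9)}\le Cu^4\tau^4$.

Chebyshev's inequality gives an interval that is valid over $\mathcal P$ and has excess length at most $C(n^{-s/(2s+1)}+u^2\tau^2)$. Now $s/(2s+1)>2/5$. If $d\le6(s-2)$, then $\kappa_2>0=\kappa_0$. If $s\ge4$, then $\kappa_2>d/(d+11)>\kappa_0$. ∎
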